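# Domain-Dependent Preferences in Defeasible Action Domains: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's action language $\mathcal{AT}^0$ interprets defeasible causal rules by deleting rules from a prioritized logic program. Zhang also proposed letting the user order the causal rules, and computing with only finitely many situations. We determine, for every finite preference order, what these proposals lead to. Call an order *tame* if its non-minimal elements, if any, have a common strict lower bound and form an interval order. Call it *wild* otherwise.

Fix an order, and consider the set of depths $h$ at which a query fails when situations are cut off at depth $h$. Up to finite differences, the sets that arise are exactly the ultimately periodic sets if the order is tame, and exactly the sets in $\mathrm{NTIME}(2^{O(h)})$ if it is wild. Without a cut-off, and with reducts reached in finitely many rounds of deletion, entailment is decidable for tame orders and $\Pi^0_1$-complete for every wild order. Two unrelated preference statements already form a wild order. Periodicity and decidability extend to $\mathcal{AT}^1$ and $\mathcal{AT}^2$ when the preferences are interval orders.

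## 1 Introduction

Defeasible causal rules can disagree, and the author of an action domain often knows which one should win. Consider four constraints:

- $l_1$: a wounded bird normally does not fly;
- $l_2$: a bird normally flies;
- $l_3$: a damaged lamp is normally off;
- $l_4$: a lamp whose switch is on is normally on.

One wants to prefer $l_1$ to $l_2$ and $l_3$ to $l_4$, without comparing birds with lamps. Zhang (2003a, Section 6.5) adds *preference propositions* to his action languages for such cases.

The semantics of these languages is given by an infinite prioritized logic program, with a copy of each rule for every situation. For computation, Zhang (2003a, Section 8) suggests instantiating the rules over finitely many situations. One would hope that the answer to a query settles as more situations are admitted, or at least varies predictably.

We therefore ask how the *shape* of the preference order affects reasoning. Which shapes keep the dependence on the cut-off simple, and which keep the full semantics decidable?

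There are exactly two behaviours. Under a tame order, deletion collapses to a bounded number of rounds, and answers are ultimately periodic in the cut-off. Under any other order, successive rounds of deletion can run a Turing machine. The order $l_1<l_2,\ l_3<l_4$ is of the second kind, even though every domain has only finitely many propositional fluents.

Section 2 recalls the semantics. Section 3 introduces tame orders and horizons, and Section 4 states the classification. Sections 5 and 6 discuss earlier work and the limits of the results. Appendix A collects facts on tree automata, and Appendix B contains the proofs.

## 2 Prioritized Logic Programs and Action Domains: An Overview

### 2.1 Prioritized logic programs

A *prioritized logic program* (PLP) is a ground extended logic program $\Pi$ with a strict partial order on its rules (Zhang and Foo 1997). Here $r<r'$ means that $r$ is preferred to $r'$. Answer sets of extended programs are those of Gelfond and Lifschitz (1991). A set $I$ of literals *defeats* a rule whose body contains *not* $L$ for some $L\in I$.

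We restate Definitions 1–3 of Zhang (2003a) in terms of the set $X$ of rules deleted so far.

**Definition 1.** A nonempty set $R\subseteq\Pi-X$ is *removable at* $X$ if $\Pi-X-R$ has an answer set and each of its answer sets defeats every rule in $R$. Passing from $X$ to $X\cup R$ is a *round* if $R$ is removable at $X$ and

- (a) some rule of $\Pi-X$ is preferred to all rules in $R$;
- (b) for no $r\in R$ is a set of rules less preferred than $r$ removable at $X$.

A set is *reachable* if finitely many rounds lead to it from $\emptyset$, and *final* if no round starts at it. The *reducts* are the programs $\Pi-X$ with $X$ reachable and final. The answer sets of the PLP are those of its reducts.

Zhang's definition displays an infinite sequence of programs. However, his existence proof builds a finite one, and Zhang (2003b) treats these sequences as finite. We follow that convention. It makes no difference for finite programs, and hence none for our results on finite horizons.

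### 2.2 The language $\mathcal{AT}^0$

A domain description $\mathcal D$ is a finite set of propositions about fluent literals and actions. We assume at least one fluent and one action. We identify situations with strings of actions, and write $L(s)$ for $[\neg]Holds(F,s)$ when $L$ is $[\neg]F$. The translation into a PLP is as follows.

| Proposition | Rule |
|---|---|
| **initially** $L$ | $L(\epsilon)\leftarrow$ |
| $L$ **is caused if** $L_1,\dots,L_m$ **with absence** $L_{m+1},\dots,L_n$ | $L(s)\leftarrow L_1(s),\dots,L_m(s),\mathit{not}\,L_{m+1}(s),\dots,\mathit{not}\,L_n(s)$ |
| $a$ **causes** $L$ **if** $L_1,\dots,L_m$ | $L(sa)\leftarrow L_1(s),\dots,L_m(s)$ |

In the last two rows the actual head is an auxiliary atom $Caused^\pm$ or $\mathit{Effect}^\pm$, from which a rule without *not* derives the displayed literal. There are also inertia rules
$$L(sa)\leftarrow L(s),\ \mathit{not}\ \overline L(sa).$$
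Every causal rule, including the two auxiliary ones, is preferred to every inertia rule.

Preference propositions add a partial order on some of the causal propositions, which their instances inherit. If this order is isomorphic to $P$, we say that $\mathcal D$ *has preference order* $P$.

The languages $\mathcal{AT}^1$ and $\mathcal{AT}^2$ add further rules, each mentioning only $s$ and $sa$, or one fixed situation. Their built-in priorities form four layers:
$$\text{explanation rules (and effect rules in }\mathcal{AT}^2)<\text{causal}<\text{inertia}<\text{observation}.$$
The remaining rules are unordered. Preference propositions may order the causal layer and the observation layer internally.

The *state* of $s$ in an answer set $I$ is $\{L\mid L(s)\in I\}$. The *diagram* of $\mathcal D$ is built from all consistent answer sets of the PLP. Its initial states are the states of $\epsilon$. For each such answer set, it has an $a$-edge from the state of $s$ to that of $sa$.

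The description *entails* the query "$L$ **after** $a_1,\dots,a_l$" if every path with these labels from an initial state ends in a state containing $L$. It is *consistent* if its diagram is nonempty. This agrees with Definitions 5–7 and Proposition 1 of Zhang (2003a), since every such path extends to a model.

## 3 Preference Orders and Horizons

### 3.1 Tame and wild orders

For a finite strict partial order $Q$, let $N(Q)$ be its set of non-minimal elements, and put $U(q)=\{q'\mid q<q'\}$.

**Definition 2.** $Q$ is *tame* if both of the following hold, and *wild* otherwise.

- (T1) $N(Q)$ is empty or has a common strict lower bound.
- (T2) There are no $x,x',y,y'\in N(Q)$ with $x<x'$, $y<y'$, $x\not<y'$ and $y\not<x'$.

In the pattern excluded by (T2), transitivity makes each of $x,x'$ incomparable with each of $y,y'$. Orders without this pattern are the *interval orders* (Fishburn 1970). Equivalently, their sets $U(q)$ form a chain under inclusion.

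**Example 1.** Every interval order is tame, since its largest set $U(q)$ is $N(Q)$. This covers chains and rankings by levels. The order $l_1<l_2,\ l_3<l_4$ violates (T1). Adding a new element below $l_2$ and $l_4$ only makes it tame. Adding the new element below all four instead gives an order that violates (T2).

**Example 2.** Take two facts $e_0,e_1$ and, for $1\le i\le n$, the rules
$$r_i:\ A_i\leftarrow \mathit{not}\,B_i,\qquad B_i\leftarrow\mathit{not}\,A_i,\qquad A_{i+1}\leftarrow A_i\ \ (i<n).$$
Prefer $e_{i\bmod 2}$ to $r_i$. After a set $X$ of rules $r_i$ is deleted, the answer sets consist of the two facts and $B_1,\dots,B_t,A_{t+1},\dots,A_n$, where $t=n$ or $r_{t+1}\notin X$.

All of them defeat $r_i$ exactly when $r_1,\dots,r_i\in X$, so reachable sets are initial segments. By (a), a round cannot delete two consecutive rules. The unique reduct thus takes $n$ rounds, although no priority chain has more than two elements.

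### 3.2 Horizons

**Definition 3.** Let $h\ge1$ be at least the length of every action string in the observations of $\mathcal D$. The program $\Pi_h$ consists of the ground rules of the translation whose situations all have length at most $h$, with the inherited priorities. Its diagram defines an entailment relation $\models_h$. For a query $\varphi$, put
$$\mathit{Fail}(\mathcal D,\varphi)=\{h\in\mathbb N\mid \mathcal D\not\models_h\varphi\}.$$
We write $h=\omega$ for the untruncated program.

## 4 Characterizations of Preference Orders

### 4.1 The number of rounds

The *type* of a ground rule is the rule of the translation of which it is an instance. There are finitely many types, each has an instance, and priority depends only on types. Thus the types form a finite order $Q$.

**Proposition 1.** *The order of types is tame for descriptions of $\mathcal{AT}^0$ with a tame preference order. It is also tame for descriptions of $\mathcal{AT}^1$ and $\mathcal{AT}^2$ whose preferences on causal propositions and on observation propositions are interval orders.*

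**Theorem 1.** *If the order $Q$ of types is tame, every reachable set is reachable in at most $|N(Q)|$ rounds.*

This bound does not depend on the number of ground rules, which may be infinite. It lets one logical formula describe the whole deletion process.

**Theorem 2.** *Let $\mathcal D$ be as in Proposition 1. Its diagram at horizon $h$ is an ultimately periodic function of $h$, with computable threshold and period. Its diagram at horizon $\omega$ is computable.*

### 4.2 Reasoning with a finite horizon

We write $K\in\mathrm{NTIME}(2^{O(h)})$ if membership of $h$ in $K\subseteq\mathbb N$ can be verified nondeterministically in time $2^{O(h)}$.

**Theorem 3.** *Fix a finite order $P$. Up to finite differences, the sets $\mathit{Fail}(\mathcal D,\varphi)$, for descriptions $\mathcal D$ of $\mathcal{AT}^0$ with preference order $P$, are*

1. *exactly the ultimately periodic sets, if $P$ is tame;*
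2. *exactly the sets in $\mathrm{NTIME}(2^{O(h)})$, if $P$ is wild.*

The empty order is tame, so answers can oscillate forever even without preference propositions. With two unrelated preferences, one fixed query can fail at precisely the prime horizons, apart from finitely many exceptions.

**Corollary 1.** *For descriptions of $\mathcal{AT}^0$ with preference order $P$, each of the following holds if and only if $P$ is tame.*

1. *For every description, some number of rounds suffices to reach every reduct at every finite horizon.*
2. *It is decidable whether the answer to a query is the same at all sufficiently large finite horizons.*

### 4.3 Reasoning without a horizon

**Theorem 4.** *Fix a finite order $P$, and let reducts be as in Definition 1. Entailment for descriptions of $\mathcal{AT}^0$ with preference order $P$ is decidable if $P$ is tame, and $\Pi^0_1$-complete if $P$ is wild. Hardness holds for consistent descriptions and queries with action strings of length two.*

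The lower bounds use deleted rules as memory. The set $X$ stores several copies of a machine configuration. Answer sets inspect $X$ and veto a deletion unless the copies stay within one step of each other.

A wild order prevents a round from changing all the copies at once. If (T1) fails, condition (a) does this. If (T2) fails, condition (b) can be made to freeze each copy in turn. The unchanged copy then certifies that the others have moved correctly.

## 5 Related Work

The closest work is Zhang (2003a). It introduces the languages, preference propositions and finite instantiation, and gives sufficient conditions for consistency, monotonicity and temporal definiteness. Its proof that reducts exist uses $k-1$ rounds for an order with $k$ layers. Example 2 shows that this count is not valid in general, and Theorem 1 gives a bound for tame orders.

Zhang (2003b, Proposition 1) proves that a round can only discard answer sets, a fact we use in Theorem 1. Zhang (2001) studies the complexity of finite propositional programs. Rintanen (1998) studies complexity for other prioritized default formalisms, including the case of total orders.

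Without priorities, Eiter and Šimkus (2009, 2010) prove decidability for answer set programs over tree-shaped terms, with applications to actions. Expressing answer sets in monadic second-order logic is also known (Gottlob, Pichler and Wei 2010). Our upper bounds build on these ideas. Theorem 4 identifies exactly which preference orders preserve such decidability in $\mathcal{AT}^0$.

Interval orders mark a different boundary in Santhanam, Basu and Honavar (2011), namely transitivity of a dominance relation. Our boundary is not the class of interval orders, as Example 1 shows.

Theorem 3 resembles the theory of spectra. Monadic second-order spectra with one unary function are ultimately periodic (Gurevich and Shelah 2003), while first-order spectra capture nondeterministic exponential time (Jones and Selman 1974). Our record of a computation by local logs is a variant of crossing sequences (Hennie 1965).

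## 6 Conclusions

One condition on the preference order governs the number of rounds, the dependence on the horizon and the decidability of entailment in $\mathcal{AT}^0$. Ranking causal propositions by levels always satisfies it. Combining independent local preferences can violate it.

Our lower bounds concern $\mathcal{AT}^0$. For $\mathcal{AT}^1$ and $\mathcal{AT}^2$ we have proved only a sufficient condition. For the untruncated program, we make no claim about a semantics that admits infinitely many rounds.

## Appendix A: Monadic Logic and Tree Automata

For a finite alphabet $\Sigma$ and $1\le n\le\omega$, let $T_n$ be the tree of words of length less than $n$. MSO is monadic second-order logic with the successor relations. It can express the prefix order, the lexicographic order, finiteness, and the parity of a finite set. We use two classical results.

- **(A1)** On finite trees, an MSO formula translates effectively into a deterministic bottom-up automaton (Thatcher and Wright 1968; Doner 1970). So a fixed formula can be evaluated in polynomial time. The truth value of a sentence on $T_n$ is effectively ultimately periodic in $n$, because the state reached on $T_{n+1}$ is a function of that reached on $T_n$.
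- **(A2)** On $T_\omega$, an MSO formula translates effectively into a nondeterministic automaton with an acceptance condition on paths. Emptiness of these automata, and hence truth of sentences, is decidable (Rabin 1969).

A *tester* has finitely many states, among them *initial* and *end* states, and transitions $(z,\lambda,(z_a)_{a\in\Sigma})$, where $\lambda$ is a label. An accepting run on a labelling of $T_n$ assigns states to the words of length at most $n$. It starts in an initial state, follows a transition at every node of $T_n$, and has end states at length $n$. The last requirement is empty for $n=\omega$.

**Lemma 1.** *From an MSO formula defining a set of labellings, one can construct a tester accepting exactly those labellings on every finite $T_n$. One can also construct such a tester for $T_\omega$, provided that the set defined there is closed in the product topology.*

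*Proof.* For finite trees, read the automaton of (A1) from the root down, with the state of the empty tree as end state. For $T_\omega$, take the automaton of (A2), discard the states from which nothing is accepted, and drop the acceptance condition. Every finite part of a run now extends to an accepting run of the original automaton on some labelling. So the tester accepts every labelling in the set and nothing outside its closure. ∎

## Appendix B: Proofs

### B.1 Upper bounds

Call a set $V$ of types *exhausted at* $X$ if no set of rules with types in $V$ is removable at $X$. Rules of minimal type are never deleted. Hence, at a reachable $X$:

- (a) says that the types of $R$ have a common strict lower bound;
- (b) says that $U(q)$ is exhausted for each type $q$ of $R$;
- $X$ is final if and only if every $U(q)$ is exhausted.

For the last point, every round lies within some $U(q)$. Conversely, if $q$ is maximal such that $U(q)$ is not exhausted, a removable set within $U(q)$ satisfies (a) and (b).

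**Proof of Proposition 1.** In $\mathcal{AT}^0$, the set $N(Q)$ consists of $N(P)$ and the inertia types. A common strict lower bound of $N(P)$, or any causal type if $N(P)$ is empty, gives (T1). In a violation of (T2), $x$ and $y$ are not maximal, so they lie in $N(P)$. The inertia types are above both, so $x',y'\in N(P)$ too. This contradicts tameness of $P$.

In the other two languages, four types forming the excluded pattern would have to lie in one layer. Hence $Q$ is an interval order. ∎

**Proof of Theorem 1.** If $N(Q)$ is empty, there are no rounds. Otherwise, by (T2), the sets $U(q)$ for $q\in N(Q)$, together with $N(Q)$, form a chain
$$\emptyset=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m=N(Q),\qquad m\le|N(Q)|.$$
If a round starts at $X$, let $\ell(X)\in\{1,\dots,m\}$ be the least $j$ such that $V_j$ is not exhausted at $X$. By (T1), a removable set gives a round exactly when each of its types $q$ is non-minimal and satisfies $U(q)\subseteq V_{\ell(X)-1}$.

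Consider consecutive rounds deleting $R$ and then $R'$, with $\ell(X\cup R)\le\ell(X)$. Every answer set of $\Pi-X-R-R'$ defeats $R'$. Restoring $R'$ therefore leaves its Gelfond–Lifschitz transform unchanged. So it is an answer set of $\Pi-X-R$, and defeats $R$.

Thus $R\cup R'$ is removable at $X$. Its types meet the criterion above, so the two rounds merge into one. In a shortest sequence of rounds, $\ell$ must therefore increase strictly, and there are at most $m$ rounds. ∎

**Proof of Theorem 2.** View the situations of $\Pi_h$ as a tree. A set of literals is a fixed finite tuple of sets of nodes, one for each signed predicate and each value of its other argument. A set of ground rules is such a tuple too, with one set for each type and each value of its fluent and action variables. Rules without a situation variable are attached to the root.

The statement "$I$ is an answer set of $\Pi_h-X$" says that $I$ is the least set with two properties. It is closed under the positive parts of the rules outside $X$ that $I$ does not defeat, and it contains all literals if it is contradictory. Rules mention only a node, its children, or fixed nodes. So this statement is an MSO formula independent of $h$.

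It follows that "removable", "round" and "final" are MSO-definable. So is "reachable in at most $m$ rounds", for each $m$. By Theorem 1, each possible initial state and each possible edge of the diagram is described by one MSO sentence. There are finitely many of these. Apply (A1) and (A2). ∎

**Lemma 2.** *For every description of $\mathcal{AT}^0$, with any preference order, $\mathit{Fail}(\mathcal D,\varphi)\in\mathrm{NTIME}(2^{O(h)})$. Non-entailment at horizon $\omega$ is recursively enumerable.*

*Proof.* Guess a path refuting $\varphi$. For its initial state and each edge, guess a sequence of rounds ending in a final set, and a witnessing answer set. Each sequence has at most $|\Pi_h|=2^{O(h)}$ rounds. By (A1), the fixed formulas above check the guesses in time $2^{O(h)}$. For $h=\omega$, enumerate bounds $m$ on the number of rounds and apply (A2) to each. ∎

### B.2 Representing a tester in $\mathcal{AT}^0$

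Fix $P$, a subset $J\subseteq N(P)$, and a tester whose labels are functions $\lambda:J\to\{0,1,*\}$. The marks $0,1,*$ will mean "present", "deleted" and "not inspected". The *blank* labelling has $*$ everywhere.

The actions are the elements of $\Sigma$ and a new action $p$. The *colours* are *root*, *sink*, the labels, the transitions and the end states. The permitted successors of colours are:

- $\mathit{root}\to_p\delta$ for each transition $\delta$ from an initial state, and $\mathit{root}\to_a\mathit{sink}$ for $a\in\Sigma$;
- for $\delta=(z,\lambda,(z_a))$: $\delta\to_p\lambda$; $\delta\to_a\delta'$ for each transition $\delta'$ from $z_a$; and $\delta\to_a z_a$ if $z_a$ is an end state;
- $\lambda\to_a\mathit{sink}$ and $\mathit{sink}\to_a\mathit{sink}$ for every label $\lambda$ and every action $a$.

For a colour $\kappa$ that is not a label, put $\kappa(j)=*$.

The fluents are the colours, $Go$, $Bad$, $M_j$ and $W_j$ for $j\in J$, and $F_q$ for $q\in P-J$. We omit empty **if** parts, and abbreviate "$Bad$ **is caused if** $\vec L$ **with absence** $Bad$" to "**forbid** $\vec L$". For all colours, actions and $j\in J$, the description contains:

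1. **initially** *root*; **initially** $Go$.
2. $\kappa$ **is caused with absence** $\neg\kappa$; $\neg\kappa$ **is caused with absence** $\kappa$; **forbid** $\kappa,\kappa'$ for $\kappa\ne\kappa'$; **forbid** the list of all negated colours.
3. $a$ **causes** $\neg\kappa'$ **if** $\kappa$, unless $\kappa\to_a\kappa'$.
4. $\neg Go$ **is caused with absence** $Go$; $a$ **causes** *root* **if** $\neg Go$; **forbid** $\delta,\neg Go$ for each transition $\delta$.
5. $M_j$ **is caused if** $\kappa$, when $\kappa(j)=*$; $\neg M_j$ **is caused if** $\kappa$, otherwise.
6. $\sigma_j$: $W_j$ **is caused with absence** $M_j$.
7. $\neg W_j$ **is caused if** $\kappa$, when $\kappa(j)\ne0$; $Bad$ **is caused if** $\kappa$ **with absence** $W_j,Bad$, otherwise.
8. $\sigma_q$: $F_q$ **is caused if** $F_q$, for $q\in P-J$.

The preferences are $\sigma_q<\sigma_{q'}$ for $q<q'$ in $P$, and we identify $q$ with the type $\sigma_q$.

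The only rules of non-minimal type that contain *not* are the inertia rules and the instances $\sigma_j(s)$ with $j\in J$. Call these *deletable*. For $s\ne\epsilon$, let $g(s)$ be the inertia rule with head $Go(s)$.

**Lemma 3.** *Let $2\le h\le\omega$, and let $X$ be a set of deletable rules. The consistent answer sets of $\Pi_h-X$ correspond to the pairs $(c,G)$ such that:*

- *(i) $c$ colours the situations, $c(\epsilon)=\mathit{root}$, and $c(s)\to_a c(sa)$ whenever $|s|<h$;*
- *(ii) $G$ is a set of situations of length $h$ that contains every $s$ with $g(s)\in X$, and no situation coloured by a transition;*
- *(iii) $c(s)(j)=1$ implies $\sigma_j(s)\in X$, and $c(s)(j)=0$ implies $\sigma_j(s)\notin X$.*

*The answer set depends only on $(c,G)$. It defeats $g(s)$ exactly when $s\in G$, and $\sigma_j(s)$ exactly when $c(s)(j)=*$.*

*Proof.* In a consistent answer set, $Bad$ holds nowhere: at a shortest such situation, only a rule containing *not* $Bad$ could derive it. So group 2 gives each situation exactly one colour, and groups 1 and 3 give (i).

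Every situation has $Go$ or $\neg Go$. Let $G$ be the set of those with $\neg Go$. A child of a member of $G$ would have colour *root*, contrary to (i). If $g(s)\in X$, nothing derives $Go(s)$. With the last part of group 4, this gives (ii).

If $c(s)(j)=1$ and $\sigma_j(s)$ is present, both $W_j(s)$ and $\neg W_j(s)$ follow. If $c(s)(j)=0$, group 7 requires $W_j(s)$. The parent of $s$ is then coloured by a transition and has $\neg W_j$. Inertia cannot supply $W_j(s)$, so $\sigma_j(s)$ is present. This gives (iii).

Conversely, given $(c,G)$, assign the colour fluents according to $c$. Make $Go$ false exactly on $G$, make $M_j$ true exactly at mark $*$, and make $W_j$ true exactly at mark $0$. Give these fluents the opposite value elsewhere. Include neither sign of $Bad$ or $F_q$, and add the auxiliary atoms whose rules apply.

The colour literals are derived by group 2, $Go$ by group 1 and inertia, $\neg Go$ by group 4, and the remaining literals by groups 5–7. Conditions (i)–(iii) ensure that groups 1–8 derive nothing further. An applicable, undefeated inertia rule has its head in the set, because its fluent has a value at every situation. So the set is an answer set. The last assertions can be read off this construction. ∎

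Let $h=n+1$, or $h=n=\omega$. For $u\in T_n$, write $[j,u]$ for the rule $\sigma_j(pup)$. We speak of the value at $j$ of the label of $u$ as the mark of $[j,u]$.

A labelling *matches* $X$ if all rules marked $1$ are in $X$ and no rule marked $0$ is. Call a set $X$ of deletable rules *ready* if it contains $g(s)$ exactly for the situations $s$ of length $h$.

**Lemma 4.** *Suppose the tester accepts the blank labelling of $T_n$.*

1. *If $X$ is ready, the answer sets of $\Pi_h-X$ correspond to the accepting runs on labellings that match $X$.*
2. *Some ready set of inertia rules is reachable. A reachable set is ready if it is final, or if a round from it deletes some $\sigma_j(s)$.*
3. *For a transition $\delta$, "$\neg\delta$ **after** $p$" fails exactly when some answer set of a reduct has $c(p)=\delta$. The query "$M_j$ **after** $p,p$" fails exactly when some answer set of a reduct gives $[j,\epsilon]$ a mark other than $*$.*

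*Proof.* A run on the blank labelling gives a pair $(c,G)$ whenever $X$ contains no $g(s)$ with $|s|<h$. In particular, the rules without *not* are consistent, so no subprogram has an inconsistent answer set. If $X$ does contain such a $g(s)$, Lemma 3 shows that there is no answer set.

(1) End states have no successors, so $pu$ is coloured by a transition for every $u\in T_n$. Readiness forces end states at $|u|=n$. The permitted successors then describe exactly an accepting run, and (iii) says that its labelling matches $X$.

(2) A reachable $X$ contains no $g(s)$ with $|s|<h$. The rules $g(s)\notin X$ with $|s|=h$, if there are any, form a removable set. Deleting them is a round, since inertia types are maximal and non-minimal. This proves the first assertion. It also shows that a reachable set is ready whenever the inertia types are exhausted, as they are in both cases of the second assertion.

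(3) There is one initial state, and it occurs only at $\epsilon$. Every $p$-edge from a state coloured by a transition leads to a state coloured by the label of that transition. ∎

**Proof of Theorem 3(1).** Periodicity follows from Theorem 2. Conversely, let $K$ be ultimately periodic. Take $J=\emptyset$ and $|\Sigma|=1$. Use the disjoint union of a tester accepting every $T_n$ and a deterministic tester accepting $T_n$ exactly when $n+1\in K$. Let $\delta$ be the transition from the initial state of the second.

A finite PLP has a reduct. By Lemma 4, for $h\ge2$ the query "$\neg\delta$ **after** $p$" fails exactly when $h\in K$. ∎

### B.3 Growing trees under a wild order

Let $\Sigma$ contain a letter $\sharp$. A *growth system* is an MSO-definable relation $Z\Rightarrow Z'$ between nonempty finite prefix-closed subsets of $T_n$, in which $Z'$ is $Z$ plus one node. A set is *generated* if it arises from $\{\epsilon\}$ by finitely many such steps. The system *succeeds on* $T_n$ if a generated set contains the node $\sharp$.

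**Lemma 5.** *Let $P$ be wild. From a growth system one can construct a description $\mathcal D$ with preference order $P$ and a query $\varphi$ of length two such that, for all finite $n\ge2$,*
$$\mathcal D\not\models_{n+1}\varphi\iff\text{the system succeeds on }T_n.$$
*One can likewise construct a consistent description for which $\varphi$ fails at horizon $\omega$ exactly when the system succeeds on $T_\omega$.*

*Proof.* We choose $J$ and two special rules $\alpha,\beta$.

*Case 1: (T1) fails.* Let $J=\{t_1,\dots,t_k\}\subseteq N(P)$ be an inclusion-minimal set without a common strict lower bound. Then $k\ge2$. Also $J$ is an antichain, since if $t_i<t_j$, a strict lower bound of $J-\{t_j\}$ would bound $J$. Put $\alpha=[t_1,\epsilon]$ and $\beta=[t_2,\epsilon]$.

*Case 2: (T1) holds and (T2) fails.* Let $J=\{x,x',y,y'\}$ witness the failure. Put $k=2$, $t_1=x$, $t_2=y$, $\alpha=[x',\epsilon]$ and $\beta=[y',\epsilon]$.

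In both cases let
$$S_i=\{[t_i,u]\mid u\in T_n,\ u\ne\epsilon\},\qquad S=S_1\cup\dots\cup S_k\cup\{\alpha,\beta\}.$$
The *trace* of $X$ is $X\cap S$. For $Y\subseteq S$, let $Z_i(Y)$ be the set of $u\in T_n$ such that $[t_i,v]\in Y$ for every nonempty prefix $v$ of $u$. Call $Y$

- *won* if $\sharp\in Z_i(Y)$ for all $i$;
- *level* if all $Z_i(Y)$ are equal and finite;
- *staggered* if $Z_2(Y)=\dots=Z_k(Y)$ is finite and $Z_2(Y)\Rightarrow Z_1(Y)$.

No set is both level and staggered. The following table defines when $Y$ is *admissible*.

| $Y\cap\{\alpha,\beta\}$ | Requirement |
|---|---|
| $\emptyset$ | won, level or staggered |
| $\{\alpha\}$ | staggered and not won |
| $\{\beta\}$ | level and not won |
| $\{\alpha,\beta\}$ | not won |

Consider the following labellings, which have $*$ wherever no mark is specified:

- the blank labelling;
- the *goal* labelling, with $0$ on $\alpha$ and $\beta$;
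- for each inadmissible $Y$, the *veto* labelling with $1$ on $Y$ and $0$ on $S-Y$.

This set of labellings is MSO-definable. For $n=\omega$ it is closed, because admissibility is always witnessed by the membership of finitely many rules. These are $\alpha$, $\beta$, the rules $[t_i,\sharp]$ and, when needed, the rules at the nodes of the finite sets $Z_i(Y)$ and at their children.

Lemma 1 therefore supplies a tester, and B.2 supplies $\mathcal D$. Let $\varphi$ be "$M_j$ **after** $p,p$", where $j$ is the type of $\alpha$.

**Claim 1.** *Let $X$ be ready with trace $Y$. If a set $R$ of deletable rules meets $S$ and is removable at $X$, then $Y\cup(R\cap S)$ is admissible. Conversely, a nonempty $R\subseteq S-Y$ with $Y\cup R$ admissible is removable at $X$.*

If $R$ is removable, then $X\cup R$ is ready, since otherwise there is no answer set. If its trace were inadmissible, the veto labelling of that trace would give an answer set defeating no rule of $S$. For the converse, no veto labelling matches $X\cup R$, the blank labelling does, and the goal labelling matches only if $\alpha,\beta\notin Y\cup R$. So answer sets exist, and all of them defeat $R$. This proves the claim.

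The empty set is level. By Claim 1 and Lemma 4(2), every reachable set has an admissible trace. By Lemma 4(1) and (3),
$$\varphi\text{ fails}\iff\text{some reachable final set contains neither }\alpha\text{ nor }\beta.\tag{$\dagger$}$$

**Claim 2.** *Let $X$ be reachable and ready with trace $Y$. Let $V$ be an upward closed set of non-minimal types. Suppose that no nonempty $R\subseteq S-Y$ with types in $V$ makes $Y\cup R$ admissible. Then a ready set with trace $Y$, at which $V$ is exhausted, is reachable.*

Call a deletable rule *idle* if it is neither in $S$ nor of the form $g(s)$. No accepted labelling inspects an idle rule. By Lemma 4(1), deleting idle rules therefore changes no answer set.

While only idle rules are deleted, Claim 1 determines the removable sets with types in $V$. They are the nonempty sets of remaining idle rules of these types that all answer sets defeat. Delete all such rules one type at a time, less preferred types first. Each nonempty deletion satisfies (a) and (b), and at the end $V$ is exhausted. This proves the claim.

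In particular, if $Y$ is a maximal admissible set, taking $V=N(Q)$ gives a reachable final set with trace $Y$.

**Claim 3.** *Let $Y$ be the trace of a reachable ready set, and let $R\subseteq S-Y$ make $Y\cup R$ admissible. Then $Y\cup R$ is also such a trace in each of these cases:*

- *(m1) $R=\{\alpha\}$ or $R=\{\beta\}$;*
- *(m2) $R\subseteq S_1$, and $\alpha\in Y$ or $Y\cup\{\alpha\}$ is inadmissible;*
- *(m3) $R\subseteq S_2\cup\dots\cup S_k$, and $\beta\in Y$ or $Y\cup\{\beta\}$ is inadmissible.*

Assume $R\neq\emptyset$. Its types have a common strict lower bound; in Case 1 this uses the minimality of $J$. Let $V$ be the union of the sets $U(q)$ over these types.

In Case 1, no rule of $S$ has its type in $V$. In Case 2, there is none in (m1), only $\alpha$ in (m2), and only $\beta$ in (m3). So Claim 2 lets us exhaust $V$. Deleting $R$ is then a round, by Claim 1. This proves the claim.

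*Success implies that $\varphi$ fails.* Let $\langle Z',Z\rangle$ be the set of rules $[t_1,u]$ with $u\in Z'-\{\epsilon\}$ and $[t_i,u]$ with $i\ge2$ and $u\in Z-\{\epsilon\}$. If $Z\Rightarrow Z'$, then (m2) followed by (m3) gives
$$\langle Z,Z\rangle\longrightarrow\langle Z',Z\rangle\longrightarrow\langle Z',Z'\rangle .$$
Starting from the ready set of Lemma 4(2), we thus reach a won trace. No won set containing $\alpha$ or $\beta$ is admissible. Hence (m2) and (m3) lead on to $S-\{\alpha,\beta\}$, which is maximal admissible. Claim 2 and $(\dagger)$ show that $\varphi$ fails.

*Failure of $\varphi$ implies success.* Take a sequence of rounds ending in a final set that avoids $\alpha$ and $\beta$. Its last trace is won. Otherwise that trace would be staggered or level, and $\{\alpha\}$ or $\{\beta\}$ would be removable by Claim 1, contrary to finality.

Every round that starts before the first won trace misses some $S_i$. In Case 1 this is condition (a). In Case 2, suppose that a round meets both $S_1$ and $S_2$. It starts at a ready set with a staggered or level trace, so $\{\alpha\}$ or $\{\beta\}$ is removable. This violates (b), because $x<x'$ and $y<y'$.

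We show by induction that, before the first won trace, all the sets $Z_i$ are generated. Initially they equal $\{\epsilon\}$. Consider a round from $(Z_i)$ to $(Z_i')$, where both traces are level or staggered.

- If it misses $S_i$ for some $i\ge2$, then $Z_2'=Z_2$, and either $Z_1'=Z_2$ or $Z_2\Rightarrow Z_1'$.
- If it misses $S_1$, then $Z_2\subseteq Z_2'\subseteq Z_1'=Z_1$. Since $|Z_1-Z_2|\le1$, the set $Z_2'$ is $Z_1$ or $Z_2$.

This completes the induction. The round producing the first won trace also leaves some $Z_i$ unchanged. That set is generated and contains $\sharp$.

*Consistency.* By (m1) we reach the traces $\{\beta\}$ and then $\{\alpha,\beta\}$. By (m2) and (m3) we reach $S-\{[t_1,\sharp]\}$, which is maximal admissible. So a reduct exists, and the blank labelling gives it a consistent answer set. ∎

### B.4 From machines to growth systems

Let $\mathcal M$ be a nondeterministic Turing machine with one right-infinite tape, initially blank. Its head starts on the first cell and moves at every step. Let $\Theta$ be its set of instructions, some of which are designated as *ticks*.

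**Lemma 6.** *For every $b\ge2$ one can construct a growth system with the following properties.*

1. *It succeeds on $T_\omega$ exactly when $\mathcal M$ has an accepting computation.*
2. *For finite $n\ge4$, success on $T_n$ implies that $\mathcal M$ has an accepting computation with exactly $n-1$ ticks. Conversely, such a computation with fewer than $b^{\lfloor(n-2)/2\rfloor}$ steps implies success on $T_n$.*

*Proof.* Let $\Sigma$ be the disjoint union of $B$, $C$, $\Theta$ and $\{\rho,\sharp\}$, where $|B|=|C|=b$. In a tree $Z$:

- the *cells* are the nodes in $B^*$, in lexicographic order;
- the *slots* of a cell $u$ are the nodes in $uC^+$, in lexicographic order;
- an *entry* is a node $v\theta$, where $v$ is a slot and $\theta\in\Theta$;
- the *log* of a cell lists its entries in slot order;
- the *ruler* consists of the nodes in $\rho^+$.

Call $Z$ *balanced* if the length of the ruler and the number of tick entries have the same parity.

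Suppose that each log lists the instructions executed at its cell during a computation. The current configuration can then be recovered as follows.

- A cell holds the symbol written by its last entry, or a blank if its log is empty.
- The boundary after cell $i$ has been crossed once for each right move in log $i$ and each left move in log $i+1$, if that cell exists. The head is on the first cell for which this total is even.
- If there are no entries, the state is initial. Otherwise it is the target state of the latest instruction. This instruction is the last entry of the next cell if the log of the head cell ends in a right move, and the last entry of the previous cell otherwise.

All of this is MSO-definable. The growth system permits the following additions of one node of $T_n$ whose parent is in $Z$:

1. If there are no entries, add a cell or a slot.
2. If $Z$ is balanced, add $v\theta$. Here $v$ is the first slot of the head cell without an entry, and $\theta$ is an applicable instruction that keeps the head on the existing cells.
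3. If $Z$ is not balanced, extend the ruler.
4. If $Z$ is balanced and the state is accepting, add $\sharp$. When $T_n$ has leaves, require also that the ruler ends in one.

The cells and slots are fixed once the first entry appears. By induction, the logs of every generated tree record a computation. The length of the ruler equals the number of ticks when the tree is balanced, and is one less otherwise. This gives both forward implications.

Conversely, a computation with fewer than $b^m$ steps can be recorded after growing all cells of length at most $m$, each with all slots at distance at most $m$. Its entries have length at most $2m+1$. On $T_\omega$, take $m$ large enough. On $T_n$, take $m=\lfloor(n-2)/2\rfloor$. ∎

### B.5 Completing the classification

**Proof of Theorem 3(2).** The upper bound is Lemma 2. Let $K\in\mathrm{NTIME}(2^{O(h)})$. Choose $\mathcal M$ to write a nondeterministically chosen number $r$ in unary, with one tick per symbol, and then to verify $r+2\in K$ without ticking. There is an integer $d\ge1$ such that, whenever $r+2\in K$, some such computation accepts within $2^{d(r+2)}$ steps.

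Put $b=2^{6d}+1$ and $h=n+1$. For $h\ge5$ we have $\lfloor(h-3)/2\rfloor\ge h/6$, and hence $b^{\lfloor(n-2)/2\rfloor}>2^{dh}$. By Lemma 6, the growth system succeeds on $T_{h-1}$ exactly when $h\in K$. Lemma 5 gives a description whose query fails at a horizon $h\ge5$ exactly when $h\in K$. ∎

**Proof of Theorem 4.** Theorem 2 gives decidability for tame orders, and Lemma 2 gives membership in $\Pi^0_1$ for all orders. For wild $P$, Lemmas 5 and 6 effectively turn $\mathcal M$ into a consistent description that entails its query exactly when $\mathcal M$ has no accepting computation. That property of $\mathcal M$ is $\Pi^0_1$-complete. ∎

**Proof of Corollary 1.** For tame $P$, use Proposition 1 and Theorems 1 and 2. Let $P$ be wild.

For (1), use Theorem 3(2) to realize a set $K$ that is not ultimately periodic. The proof of Theorem 2 uses tameness only to bound the number of rounds, so no such bound exists for this description.

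For (2), given a deterministic machine, let $K$ be the set of even $h$ such that it has not halted within $h$ steps. The construction above is effective in this machine. The answer to the resulting query is eventually constant exactly when the machine halts. ∎
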